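\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\HH{\mathcal H}
\def\SS{\mathcal S}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Stable phase retrieval of complex and vector-valued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Cheng and Sun characterized the functions with values in a real Hilbert space $\HH$ that are determined by the magnitudes of their linear measurements. The only obstruction is a decomposition into two functions with orthogonal measurements. In this paper, we make that criterion quantitative. For every function and every noise level, almost orthogonal decompositions give the worst reconstruction error within the sharp factor $\sqrt2$, and exactly if $d=\dim\HH$ is infinite. For finite $d$, we show that Lipschitz stability under uniform noise is equivalent to a complement property of the measurements vanishing on $d-1$ scalar functions, with constants independent of all dimensions. We also determine, up to absolute constants, the best stability under square-summable noise that $m\ge Cdn$ measurements can provide in dimension $n$. The best H\"older exponent is $2/3$ for complex functions and $1/2$ for $d\ge3$.
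\end{abstract}

\maketitle

\section{Introduction}

A real frame determines all vectors up to sign from magnitudes if and only if it has the complement property \cite{BCE}. Stability has a parallel description. It is governed by the strong complement property of Bandeira, Cahill, Mixon and Nelson \cite{BCMN}, see also \cite{AG,CCD}, and in a Banach lattice by the absence of almost disjoint pairs, as shown by Freeman, Oikhberg, Pineau and Taylor \cite{FOPT}. For recovery of complex functions up to a global phase, see \cite{CGH,FOPT}.

Chen, Cheng and Sun \cite{CCS} studied functions with values in a real Hilbert space of dimension $d$, to be recovered up to an orthogonal transformation. The case $d=2$ is the conjugate phase retrieval of Evans and Lai \cite{EL}, and $d=4$ covers quaternion-valued functions. Their main result \cite[Theorems 3.2 and 3.3]{CCS} says, under an assumption on the measurements, that $f$ is determined exactly when it has no nontrivial decomposition $f=u+v$ with $\phi(u)\perp\phi(v)$ for all measurements $\phi$. It concerns exact data, and it yields a complement property only for $d=1$.

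For $d\ge2$, the stability results known to us mostly concern squared magnitudes and Gram matrices \cite{BD,CZ,SX}. For the magnitudes themselves they give H\"older bounds with exponent $1/2$. Balan and Dock \cite{BD} showed, in the analogous problem for the unitary group, that finite frames have no Lipschitz bound.

In the first part of this paper, we extend the criterion of \cite{CCS} to noisy data, without their assumption. We then characterize Lipschitz stability under uniform noise, for every finite $d$, by a complement property. In the second part, we consider square-integrable noise. We characterize the stable systems of measurements, and we find the optimal stability as a function of the number of measurements. In particular, the implication from H\"older to Lipschitz stability proved in \cite{FOPT} for scalar functions fails for all $d\ge2$.

Sections \ref{uniform.sec} and \ref{frame.sec} contain the statements for uniform and for square-integrable noise respectively. The theorems are proved in Section \ref{proofs.sec}. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants, and $0/0=0$.

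\section{Stable phase retrieval under uniform noise}\label{uniform.sec}

Let $\HH$ be a real separable Hilbert space of dimension $d\le\infty$ with norm $|\cdot|$, and let $\SS$ be a linear space of $\HH$-valued functions. Let $X$ be a linear space of linear maps $\SS\to\HH$, equipped with any inner product, and let $\Phi\subset X$ be the family of measurements. We measure the reconstruction error by
\[
\rho(f,g)=\inf_{J_1,J_2}\ \sup_{\psi\in X,\ \|\psi\|\le1}|J_1\psi(f)-J_2\psi(g)|,
\]
where $J_1,J_2$ range over linear isometries of $\HH$ into itself. For finite $d$ these are orthogonal matrices. For $a,b\in\HH$, the quantity
\begin{equation}\label{theta}
\theta(a,b)=\big||a+b|-|a-b|\big|=\frac{4|\langle a,b\rangle|}{|a+b|+|a-b|}\asymp\frac{|\langle a,b\rangle|}{|a|+|b|}
\end{equation}
measures the failure of orthogonality. For scalars it equals $2\min(|a|,|b|)$.

In Section \ref{single.sec} we treat a single function, see Theorem \ref{single.thm}. In Section \ref{cp.sec} we treat the whole space, see Theorem \ref{cp.thm}.

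\subsection{Stability of a single function}\label{single.sec}

Given $f\in\SS$ and a tolerance $\tau:\Phi\to[0,\infty)$, the worst reconstruction error is
\[
R_f(\tau)=\sup\big\{\rho(f,g):\ g\in\SS,\ \big||\phi(f)|-|\phi(g)|\big|\le\tau(\phi)\text{ for all }\phi\in\Phi\big\}.
\]
Let $\Theta_f(\tau)$ be the supremum of $\theta(\psi(u),\psi(v))$ over $\|\psi\|\le1$ and all $u,v\in\SS$ with
\[
f=u+v\quad\text{and}\quad\theta(\phi(u),\phi(v))\le\tau(\phi)\ \text{ for all }\phi\in\Phi.
\]
The next theorem compares these quantities, see Section \ref{single.pf} for the proof.

\begin{thm}\label{single.thm}
For all $f\in\SS$ and all $\tau$,
\[
\Theta_f(\tau)\le R_f(\tau)\le\sqrt2\,\Theta_f(\tau).
\]
The factor $\sqrt2$ is sharp for every finite $d$. If $d=\infty$, then $R_f(\tau)=\Theta_f(\tau)$.
\end{thm}

\begin{remark}
Take $\tau=0$ and $X=\operatorname{span}\Phi$. By polarization, $\Theta_f(0)=0$ means that every decomposition $f=u+v$ with orthogonal measurements satisfies $\langle\phi_0(u),\phi_1(v)\rangle+\langle\phi_1(u),\phi_0(v)\rangle=0$ for all $\phi_0,\phi_1\in\Phi$. Also, $\rho(f,g)=0$ means that $(\phi(f))_\phi$ and $(\phi(g))_\phi$ have the same Gram matrix, see \eqref{hausdorff}. Assumption 3.1 of \cite{CCS} postulates that then $g=Uf$ with $U$ orthogonal. Thus \cite[Theorem 3.2]{CCS} is the case $\tau=0$.
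\end{remark}

\subsection{A complement property for vector-valued functions}\label{cp.sec}

From now on $\HH=\R^d$. Since orthogonal matrices span all matrices, the unitary invariant spaces of \cite{CCS} have the form $\SS=V^d$, where $V$ is a space of real functions, and the invariant measurements act componentwise. Until Corollary \ref{ck.cor}, we let $V\ne\{0\}$ be a Hilbert space and $X=V$, with $\psi(f)=(\langle\psi,f_j\rangle)_{j=1}^d$. Then
\[
\rho(f,g)=\min_{U\in O(d)}\|f-Ug\|,\qquad\text{where }\|f\|=\sup_{\|\psi\|\le1}|\psi(f)|.
\]
We abbreviate $\rho=\rho(f,g)$ and $M=\max(\|f\|,\|g\|)$.

Let $\Phi$ be a subset of the unit ball of $V$. We call $\Phi$ {\em $(\lambda,\eta)$-stable} if
\[
\delta_\infty(f,g):=\sup_{\phi\in\Phi}\big||\phi(f)|-|\phi(g)|\big|\ \ge\ \frac{\lambda\rho^2}{\rho+\eta M}\qquad\text{for all }f,g\in V^d.
\]
Recovery is then Lipschitz for relative errors above $\eta$, and $1/2$-H\"older below $\eta$.

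For a finite-dimensional subspace $P\subset V$ with orthogonal projection $\Pi_P$, put
\[
\Phi_{P,\eta}=\{\phi\in\Phi:\ \|\Pi_P\phi\|\le\eta\}.
\]
We say that $\Phi$ has the {\em $(c,\eta)$-complement property of order $d$} if, whenever $\dim P<d$ and $\Phi_{P,\eta}$ is split into two parts, one part $\Phi'$ satisfies
\[
\sup_{\phi\in\Phi'}|\phi(y)|\ge c\|y\|\qquad\text{for all }y\perp P.
\]
For $d=1$ this is the strong complement property in the supremum norm. An equivalent form is
\begin{equation}\label{pair}
\sup_{\phi\in\Phi_{P,\eta}}\min(|\phi(y)|,|\phi(z)|)\ge c\qquad\text{for all unit vectors }y,z\perp P.
\end{equation}
Indeed, a bad splitting supplies $y$ and $z$ violating \eqref{pair}. Conversely, such a pair gives a bad splitting according to whether $|\phi(y)|\le|\phi(z)|$.

Although this property involves only scalar functions, it characterizes stability, see Section \ref{cp.pf} for the proof.

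\begin{thm}\label{cp.thm}
Let $d\ge1$ and $c,\lambda>0$.
\begin{itemize}
\item[(i)] If $\Phi$ is $(\lambda,\eta)$-stable and $0<\eta\le1$, then it has the $(\lambda/4,\,2\eta/\lambda)$-complement property of order $d$.
\item[(ii)] If $\Phi$ has the $(c,\eta)$-complement property of order $d$ and $0\le\eta\le c^2/4$, then it is $(c^2/4,\,5\eta/c^2)$-stable.
\end{itemize}
\end{thm}

Passing to the weak closure of $\Phi$ does not change $\delta_\infty$. Weak compactness then allows us to let $\eta\to0$ in (i) and \eqref{pair}, which gives the following.

\begin{cor}\label{lip.cor}
Let $\lambda_*$ be the best constant in $\delta_\infty\ge\lambda_*\rho$. Let $c_*$ be the largest $c$ for which the weak closure of $\Phi$ has the $(c,0)$-complement property of order $d$. Then
\[
c_*^2/4\le\lambda_*\le4c_*.
\]
\end{cor}

\begin{remark}
Neither power of $c_*$ can be improved. For the ball of radius $\epsilon$, we have $\lambda_*\asymp c_*\asymp\epsilon$ by \eqref{hausdorff}. For the other extreme, take $d=2$, $V=\R^4$, $0<\epsilon\le1$, and
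\[
Q(\phi)=\phi_1^2+\phi_2^2-\phi_3^2-\phi_4^2,\qquad\Phi=\{\|\phi\|\le1:\ |Q(\phi)|\le\epsilon\|\phi\|^2\}.
\]
The pair $f=(e_1,e_2)$, $g=(e_3,e_4)$ gives $\lambda_*\le\epsilon$. By interlacing, on any hyperplane one of $\pm Q$ equals $2t_1t_2-\beta t_3^2$ in orthonormal coordinates, with $0\le\beta\le1$. If $2\nu^2=\beta+\epsilon$, the five vectors $(\nu j,\nu/j,1)/6$, $1\le j\le5$, lie in $\Phi$. Any three of them have least singular value $\gtrsim\sqrt\epsilon$. This proves \eqref{pair} with $c\gtrsim\sqrt\epsilon$ when $\dim P=1$. The case $P=\{0\}$ follows by using a line orthogonal to $y$ and $z$. Hence $\lambda_*\lesssim c_*^2$.
\end{remark}

\begin{remark}
The parameter $\eta$ makes Theorem \ref{cp.thm} applicable to finite families. An $\eta$-net of the unit ball has the $(2^{-1/2}-\eta,\eta)$-complement property of every order. On the other hand, a finite family has $c_*=0$ once $d\ge2$ and $\dim V\ge2$: take a generic line $P$ in a plane, and $y=z\perp P$ in that plane. Thus the property is not necessary for mere injectivity.
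\end{remark}

Both conditions in Corollary \ref{lip.cor} can be tested on subspaces of dimension at most $2d$. By John's theorem, any norm on such a subspace is Euclidean up to the factor $\sqrt{2d}$. So we obtain the following result, whose case $d=1$ is in \cite{FOPT}.

\begin{cor}\label{ck.cor}
Let $K$ be a compact Hausdorff space and $V$ a linear subspace of $C(K;\R)$. The following are equivalent.
\begin{itemize}
\item[(i)] There is $C$ such that $\min_{U\in O(d)}\|f-Ug\|_\infty\le C\big\||f|-|g|\big\|_\infty$ for all $f,g\in V^d$.
\item[(ii)] There is $c>0$ such that, for every subspace $P\subset V$ with $\dim P<d$ and all $y,z\in V$ with $\dist(y,P)=\dist(z,P)=1$, some common zero $t$ of $P$ satisfies $|y(t)|\ge c$ and $|z(t)|\ge c$.
\end{itemize}
\end{cor}

\section{Stable phase retrieval under square-integrable noise}\label{frame.sec}

Let $V$ again be a Hilbert space. A {\em system of measurements} is a linear contraction $V\to L^2(\Phi,\mu)$, written $y\mapsto(\phi(y))_{\phi\in\Phi}$. Examples are frames with upper frame bound one, and subspaces of $L^2$ with point evaluations. Let $\delta_2(f,g)$ be the $L^2$ norm of $|\phi(f)|-|\phi(g)|$. Stability is described by the modulus
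\[
\omega(r)=\inf\{\delta_2(f,g):\ f,g\in V^d,\ M\le1,\ \rho\ge r\},\qquad0<r\le1/2.
\]
H\"older stability with exponent $\gamma$ means that $\omega(r)\ge cr^{1/\gamma}$ for some $c>0$. We study a given system in Section \ref{given.sec}, and optimize over all systems in Section \ref{best.sec}.

\subsection{Stability of a given system}\label{given.sec}

The criterion of \cite[Theorem 3.3]{CCS} suggests the constant
\[
\sigma=\inf\Big\{\int|\langle\phi(u),\phi(v)\rangle|\,d\mu:\ u,v\in V^d,\ \sup_{\|\psi\|\le1}|\langle\psi(u),\psi(v)\rangle|=1\Big\}\le1.
\]
It decides whether a system is stable, see Section \ref{given.pf} for the proof.

\begin{thm}\label{given.thm}
{\rm(i)} Every system satisfies
\[
\frac{\sigma r^2}{4\sqrt d}\le\omega(r)\le\sqrt\sigma\,r.
\]
{\rm(ii)} If $d=2$ and $\dim V\ge2$, then $\sigma\kappa(r)\lesssim\omega(r)\lesssim\kappa(r)$, where
\[
\kappa(r)=\inf\Big\|\frac{r^2\,\phi(y)\phi(z)}{|\phi(x)|+r|\phi(y)|+r|\phi(z)|}\Big\|_{L^2(\mu)}
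\]
and the infimum is over unit vectors $x,y,z\in V$ with $y,z\perp x$.
\end{thm}

Part (i) combines \eqref{hausdorff} with the familiar passage through squared magnitudes, cf.\ \cite{BD,CPT}. Part (ii) gives the order of the modulus for every stable system in conjugate phase retrieval.

\subsection{Optimal stability}\label{best.sec}

Define
\[
W_2(t)=t^{-1/2},\qquad W_3(t)=\sqrt{\log(2+1/t)},\qquad W_d(t)=d^{-1/2}\quad(d\ge4).
\]
The bounds below match in all four parameters $d,n,m,r$, see Section \ref{best.pf} for the proof.

\begin{thm}\label{best.thm}
There is an absolute constant $C$ with the following property. Let $d\ge2$, and let $V$ be separable of dimension $n\ge2d$.
\begin{itemize}
\item[(i)] If $n$ is finite and $m\ge Cdn$, then every system of at most $m$ measurements satisfies
\[
\omega(r)\lesssim r^2\,W_d(r+n/m).
\]
Some such system satisfies the reverse inequality for all $r$ simultaneously.
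\item[(ii)] For finite or infinite $n$, every system satisfies $\omega(r)\lesssim r^2W_d(r)$, and some system satisfies the reverse inequality for all $r$.
\end{itemize}
\end{thm}

For $d\ge4$, Gaussian frames are optimal, and the estimate for $\sigma$ that we need for them is essentially known \cite{CZ}. For $d=2,3$, we construct frames with a complement property at all scales down to $(n/m)^{1/(d-1)}$. In conjugate phase retrieval, these frames give
\[
\rho\lesssim\delta_2^{2/3}+(n/m)^{1/4}\delta_2^{1/2}\qquad\text{for }M\le1,
\]
and no frame of the same size does better. The two theorems together have the following consequence.

\begin{cor}
Let $d\ge2$ and $\dim V\ge2d$. Recovery is uniformly continuous on bounded sets if and only if $\sigma>0$. In that case the best H\"older exponent is exactly $1/2$ for $d\ge3$. For $d=2$ it lies in $[1/2,2/3]$, and both endpoints occur.
\end{cor}

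For an individual stable system with $d=3$, our bounds determine $\omega(r)$ only up to a factor of order $\sqrt{\log(1/r)}$.

\section{Proofs}\label{proofs.sec}

Given $f$ and $g$, we write throughout
\[
u=\frac{f+g}2,\quad v=\frac{f-g}2,\quad e(\psi)=\big||\psi(f)|-|\psi(g)|\big|=\theta(\psi(u),\psi(v)),
\]
\[
Q(\psi)=|\psi(f)|^2-|\psi(g)|^2=4\langle\psi(u),\psi(v)\rangle,
\]
and we let $h$ and $q$ be the suprema of $e$ and $|Q|$ on the unit ball of $X$.

\subsection{Proof of Theorem \ref{single.thm}}\label{single.pf}

The substitution $g=u-v$ shows that it suffices to prove
\begin{equation}\label{hausdorff}
h\le\rho\le\sqrt2\,h,\qquad\text{and}\qquad\rho=h\ \text{ if }d=\infty.
\end{equation}
The number $h$ is a Hausdorff distance between ellipsoids. Goffin and Hoffman \cite{GH} compared it with other matrix distances, with constants depending on the dimension. Our lemma combines the optimal measurement of Fuchs and Caves \cite{FC} with a minimax argument of the kind used in \cite{KSW}.

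\begin{lem}\label{contraction.lem}
Let $A,B:X\to\HH$ be linear maps with $\big||A\psi|-|B\psi|\big|\le h\|\psi\|$ for all $\psi$, where $h<\infty$. Then there is a contraction $T$ on $\HH$ such that
\begin{equation}\label{contraction}
|A\psi-TB\psi|^2+|(I-T^*T)^{1/2}B\psi|^2\le h^2\|\psi\|^2,\qquad\psi\in X.
\end{equation}
\end{lem}

\begin{proof}
The left side equals $|A\psi|^2+|B\psi|^2-2\langle A\psi,TB\psi\rangle$. It is affine and continuous in $T$ for the weak operator topology, in which the contractions are compact. So we may assume that $X=\R^k$.

We claim that for any linear $A_0,B_0:\R^k\to\HH$ there are a contraction $T$ and an orthonormal basis $(e_i)$ with
\begin{equation}\label{fc}
\Tr(A_0^*TB_0)=\sum_i|A_0e_i|\,|B_0e_i|.
\end{equation}
By polar decomposition we may take $A_0,B_0$ to be $k\times k$ matrices, and by compactness we may take them invertible. Choose an orthogonal $T$ such that $S=TB_0A_0^*$ is symmetric positive definite. Then $TB_0=A_0S'$ with $S'=A_0^{-1}S(A_0^*)^{-1}$, which is also symmetric positive definite. An eigenbasis of $S'$ makes each $TB_0e_i$ a positive multiple of $A_0e_i$, and \eqref{fc} follows.

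Let $\Sigma$ be positive semidefinite with trace one. Apply the claim to $A\Sigma^{1/2}$ and $B\Sigma^{1/2}$, and put $\psi_i=\Sigma^{1/2}e_i$. We obtain a contraction $T$ with
\[
\Tr\big(\Sigma(A^*A+B^*B-2A^*TB)\big)=\sum_i(|A\psi_i|-|B\psi_i|)^2\le h^2.
\]
By the minimax theorem, a single $T$ makes the left side at most $h^2$ for all $\Sigma$. Matrices $\Sigma$ of rank one give \eqref{contraction}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{single.thm}]
The triangle inequality gives $h\le\rho$. Assume $h<\infty$, and apply the lemma to $A\psi=\psi(f)$ and $B\psi=\psi(g)$.

If $d=\infty$, identify $\HH\oplus\HH$ with $\HH$. The isometries $J_1a=(a,0)$ and $J_2a=(Ta,(I-T^*T)^{1/2}a)$ then give $\rho\le h$.

If $d<\infty$, write $T=US$ with $U$ orthogonal and $0\preceq S\preceq I$. Since $(I-S)^2\preceq I-S^2$, \eqref{contraction} yields
\[
|A\psi-UB\psi|\le|A\psi-TB\psi|+|(I-S)B\psi|\le\sqrt2\,h\|\psi\|.
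\]

For sharpness, let the components of $f$ and $g$ together form an orthonormal basis of $V=\R^{2d}$. Then $h=1$ and $\rho=\sqrt2$. If $\Phi$ is the unit ball and $\tau=1$, we get $\Theta_f(\tau)=1$ and $R_f(\tau)=\sqrt2$.
\end{proof}

\subsection{Proof of Theorem \ref{cp.thm}}\label{cp.pf}

The main point is that every $\psi$ lies in a subspace of codimension less than $d$ on which $Q$ is a product of two linear forms. Call $(P,y,z)$ a {\em test triple} if $\dim P<d$ and $y,z$ are unit vectors orthogonal to $P$.

\begin{lem}\label{section.lem}
Let $f,g\in V^d$ with $\rho>0$. The span of their components contains two test triples such that, for every $\|\phi\|\le1$ and every $s\ge\|\Pi_P\phi\|$,
\begin{align}
|\phi(y)\phi(z)|\,q&\le2Me(\phi)+2sq&&\text{for the first triple},\label{first}\\
|\phi(y)\phi(z)|\,\rho^2&\le4(\rho+sM)e(\phi)+4sq&&\text{for the second triple}.\label{second}
\end{align}
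\end{lem}

\begin{proof}
Replacing $g$ by $Ug$, we may assume $\|v\|=\rho/2$. Take $\|\psi\|\le1$ with $Q(\psi)\ne0$. After a common orthogonal transformation of $f$ and $g$, only the last coordinate of $\psi(u)$ is nonzero. Thus $\psi\perp P$, where $P=\operatorname{span}\{u_1,\dots,u_{d-1}\}$.

Write the projections of $u_d$ and $v_d$ onto $P^\perp$ as $ay$ and $bz$, with unit vectors $y,z$ and $a,b>0$. For $\xi\perp P$ we have
\[
\xi(u)=(0,\dots,0,a\,\xi(y)),\qquad Q(\xi)=4ab\,\xi(y)\xi(z).
\]
The first $d-1$ coordinates of $\psi(f)$ and $\psi(g)$ are opposite, so deleting them cannot decrease $e(\psi)$. Consequently
\begin{equation}\label{ab}
|Q(\psi)|\le4ab,\qquad e(\psi)\le2\min(a,b).
\end{equation}

Given $\phi$, put $\xi=\phi-\Pi_P\phi$. Then $|Q(\phi)-Q(\xi)|\le2sq$ and $|\phi(u)|\le a+sM$. Since $|Q(\phi)|=e(\phi)(|\phi(f)|+|\phi(g)|)$, it follows that
\begin{equation}\label{master}
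4ab\,|\phi(y)\phi(z)|\le e(\phi)\min\{2M,\ 2a+2sM+\rho\}+2sq.
\end{equation}

The suprema $q$ and $h$ are attained, as $f$ and $g$ have finitely many components. Choosing $\psi$ with $|Q(\psi)|=q$ gives \eqref{first}. Choosing $\psi$ with $e(\psi)=h$ gives $a,b\ge\rho/(2\sqrt2)$ by \eqref{hausdorff} and \eqref{ab}. Multiplying \eqref{master} by $\rho/(\sqrt2a)$, which is at most $2$, we then obtain
\[
|\phi(y)\phi(z)|\rho^2\le\big((\sqrt2+2)\rho+4sM\big)e(\phi)+4sq.
\]
This implies \eqref{second}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cp.thm}]
(i) Let $(P,y,z)$ be a test triple. We may assume $\langle y,z\rangle\ge0$. Let $x\in V^{d-1}$ list an orthonormal basis of $P$, padded with zeros, and set
\[
f=(2x/\eta,\ y+z),\qquad g=(2x/\eta,\ y-z).
\]
Then $\eta M\le2$, and $\psi=(y+z)/\|y+z\|$ shows that $\rho\ge h\ge\sqrt2$. Stability gives $\delta_\infty\ge2\lambda/(2+\sqrt2)$, so some $\phi\in\Phi$ has $e(\phi)>\lambda/2$. By \eqref{theta},
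\[
e(\phi)\le2\min(|\phi(y)|,|\phi(z)|)\qquad\text{and}\qquad e(\phi)\|\Pi_P\phi\|\le\eta.
\]
Hence $\phi\in\Phi_{P,2\eta/\lambda}$ and $\min(|\phi(y)|,|\phi(z)|)>\lambda/4$, as required in \eqref{pair}.

(ii) We may assume $\rho>0$. By \eqref{pair} and \eqref{first}, $c^2q\le2M\delta_\infty+2\eta q$. As $\eta\le c^2/4$, this gives $q\le4M\delta_\infty/c^2$. By \eqref{pair}, \eqref{second} and $c\le1$,
\[
c^2\rho^2\le4(\rho+\eta M)\delta_\infty+4\eta q\le4\big(\rho+5\eta M/c^2\big)\delta_\infty.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{given.thm}}\label{given.pf}

(i) We have $\int|\phi(f)|^2d\mu\le dM^2$, and likewise for $g$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{lift}
\sigma q\le\int|Q(\phi)|\,d\mu\le2\sqrt d\,M\delta_2.
\end{equation}
Since $e^2\le|Q|$, \eqref{hausdorff} gives $\rho^2\le2q$, and the lower bound follows.

Conversely, a form $Q$ has at most $d$ positive and $d$ negative eigenvalues. Normalize it so that $q=r^2$. Its positive and negative spectral parts define a new pair $f,g$ with the same $Q$ and with $M=h=r$. This pair has $\rho\ge r$ and $\delta_2^2\le\int|Q|\,d\mu$. Taking the infimum over $Q$ proves the upper bound.

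(ii) The pair $f,g=(x,r(y\pm z))$ has $M\le1$ and $\rho\ge r$. Hence $\omega(r)\lesssim\kappa(r)$ by \eqref{theta}.

For the lower bound, assume $\sigma>0$, $M\le1$ and $\rho\ge r$. Replace $g$ by $Ug$ so that the matrix $(\langle f_i,g_j\rangle)$ is symmetric. Equivalently, $\langle u_1,v_2\rangle=\langle u_2,v_1\rangle$. Changing the sign of $g$ if needed, and applying a common orthogonal matrix, we may also arrange that
\[
u_1\perp u_2,\qquad\|u_2\|\le\|u_1\|=\|u\|,\qquad\|u\|\ge M/2.
\]
The symmetric operator of the form $Q/2$ is $\sum_j(u_j\otimes v_j+v_j\otimes u_j)$. It maps $u_1$ to
\[
\big(\|u_1\|^2I+u_1\otimes u_1+u_2\otimes u_2\big)v_1.
\]
Therefore $\|v_1\|\le q/M\lesssim\delta_2/\sigma$ by \eqref{lift}. The component of $v_2$ along $u_1$ has norm $|\langle u_2,v_1\rangle|/\|u_1\|\le\|v_1\|$. Delete this component and $v_1$ from $v$, and call the result $v'$. Then
\[
u=(s_0x,\ s_1y),\qquad v'=(0,\ s_2z),\qquad\|v-v'\|\lesssim\delta_2/\sigma,
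\]
where $x,y,z$ are as in the definition of $\kappa$, $s_j\ge0$ and $s_0\le1$.

Using the identity or a reflection in the second coordinate, we get $\rho(u+v',u-v')\le2\min(s_1,s_2)$. So if $\min(s_1,s_2)<r/4$, then $\delta_2/\sigma\gtrsim r\ge\kappa(r)$. Otherwise, \eqref{theta} gives
\[
\frac{\delta_2}\sigma\gtrsim\delta_2(u+v',u-v')\gtrsim\Big\|\frac{s_1s_2\,\phi(y)\phi(z)}{|\phi(x)|+s_1|\phi(y)|+s_2|\phi(z)|}\Big\|_{L^2(\mu)}\gtrsim\kappa(r),
\]
because the absolute value of the fraction increases with $s_1$ and $s_2$. \qed

\subsection{Proof of Theorem \ref{best.thm}}\label{best.pf}

Put $\eta=(n/m)^{1/(d-1)}$ in case (i) and $\eta=0$ in case (ii). Let $W$ denote $W_d(r+n/m)$ and $W_d(r)$ respectively. If $G$ is a standard Gaussian vector in $\R^{d-1}$, integration in polar coordinates gives
\begin{equation}\label{W}
\mathbb E(|G|+r+\eta)^{-2}\asymp W^2.
\end{equation}
For $d\ge4$, use $\mathbb E|G|^{-2}=1/(d-3)$ and Jensen's inequality.

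\smallskip
{\bf Upper bound.} In case (ii), we first restrict to a subspace of dimension $n=2d$. In both cases the measurements are then vectors with $\int\|\phi\|^2d\mu\le n$, and we discard those equal to zero.

Let $x\in V^{d-1}$ have independent $N(0,I/n)$ components. Then $\phi(x)=n^{-1/2}\|\phi\|G_\phi$, where $G_\phi$ is distributed as $G$. Put
\[
\Phi_0=\{\phi:\ |G_\phi|<\eta/16\}.
\]
This set is empty in case (ii). In case (i), its expected size is at most $m(\eta/16)^{d-1}\le n/16$. Also $\mathbb E\|x\|\le1+\sqrt{(d-1)/n}\le2$. By three applications of Markov's inequality and \eqref{W}, we can fix $x$ with
\begin{equation}\label{choice}
\#\Phi_0\le n/4,\qquad\|x\|\le8,\qquad\int\frac{\|\phi\|^2}{n\,(|G_\phi|+r+\eta)^2}\,d\mu\lesssim W^2.
\end{equation}

The vectors orthogonal to $\Phi_0$ and to the components of $x$ form a space of dimension at least $n/4$. Let $y$ be uniform on its unit sphere, and set $f=(x/8,0)$, $g=(x/8,ry)$. Then $M\le1$ and $\rho\ge e(y)=r$. Moreover $e$ vanishes on $\Phi_0$, and elsewhere
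\[
e(\phi)\lesssim\min\big(r|\phi(y)|,\ r^2|\phi(y)|^2/|\phi(x)|\big).
\]
Since $\mathbb E|\phi(y)|^{2k}\lesssim(\|\phi\|^2/n)^k$ for $k=1,2$, we get for $\phi\notin\Phi_0$
\[
\mathbb E\,e(\phi)^2\lesssim\frac{\|\phi\|^2}n\min\Big(r^2,\frac{r^4}{|G_\phi|^2}\Big)\lesssim\frac{r^4\|\phi\|^2}{n\,(|G_\phi|+r+\eta)^2}.
\]
By \eqref{choice}, some $y$ gives $\delta_2\lesssim r^2W$.

\smallskip
For the lower bounds we use the following uniform law of large numbers \cite{GJ,VC}. Consider a family of sets defined by a bounded number of polynomial inequalities of bounded degree in $k$ real parameters, each set having probability at least $p$. Its VC dimension is $O(k)$. Hence for $N\ge C(p)k$ independent samples, with probability at least $3/4$, every set contains at least $pN/2$ of the samples.

\smallskip
{\bf Lower bound for $d\ge4$.} Let $\phi$ be a standard Gaussian vector in $V$, and normalize $q=1$. Then $\mathbb EQ(\phi)^2\ge2$, and hypercontractivity gives $\mathbb EQ(\phi)^4\le81(\mathbb EQ(\phi)^2)^2$. By the Paley--Zygmund inequality, $\mathbb P(|Q(\phi)|\ge1)\ge1/324$.

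These events depend on the $2dn$ parameters $u,v$. So $m\ge Cdn$ samples can be chosen such that
\[
\frac1m\sum_i|Q(\phi_i)|\gtrsim q\quad\text{for all }Q,\qquad\frac1m\sum_i|\phi_i(y)|^2\lesssim\|y\|^2\quad\text{for all }y.
\]
The second estimate is the usual bound for the norm of a Gaussian matrix. After rescaling, we have a system with $\sigma\gtrsim1$, and Theorem \ref{given.thm}(i) applies. For case (ii), use an isonormal Gaussian process on $V$ in place of the samples.

\smallskip
{\bf Lower bound for $d=2,3$.} Let $\Gamma=(\gamma_1,\dots,\gamma_d)$ consist of independent standard Gaussian vectors in $V$. Call $\Gamma$ {\em good} for an orthonormal family $e_1,\dots,e_{2d}$ if
\[
|\langle\gamma_j,e_i\rangle-\delta_{ij}|\le\epsilon_0\qquad(i\le2d,\ j\le d),
\]
where $\epsilon_0$ is a small absolute constant. The probability of this event is a positive constant independent of $n$ and of the family. Hence we can fix $N\asymp n$ samples of $\Gamma$ such that, for every orthonormal family, a fraction $\gtrsim1$ of them is good, and $\sum_\Gamma\sum_j\langle\gamma_j,y\rangle^2\lesssim N\|y\|^2$ for all $y$.

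Let $\Lambda=[-1,1]^{d-1}\cap L^{-1}\mathbb Z^{d-1}$, where $L$ is the largest integer with $N\,\#\Lambda\le m$. If $C$ is large, then $L\ge256$ and $1/L\asymp\eta$. As measurements we take the vectors
\[
\gamma(t)=\gamma_d+\sum_{j<d}t_j\gamma_j,\qquad t\in\Lambda,
\]
for all $N$ samples, multiplied by $c_0(N\,\#\Lambda)^{-1/2}$. For a small absolute $c_0$ this is a contraction. The distance $\delta_2^2$ is comparable to the average of $e(\gamma(t))^2$ over samples and grid points.

Let $M\le1$ and $\rho\ge r$, and let $(P,y,z)$ be either triple of Lemma \ref{section.lem}. Choose a space $V_1$ of dimension $2d$ containing the components of $f$ and $g$. Enlarge $P$ within $V_1$ to dimension $d-1$, keeping it orthogonal to $y$ and $z$. This preserves the conclusion of the lemma. Choose an orthonormal basis of $V_1$ such that $e_1,\dots,e_{d-1}$ span $P$ and $e_d$ is parallel to the longer of $y\pm z$. Then $|\langle e_d,y\rangle|,|\langle e_d,z\rangle|\ge1/\sqrt2$.

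For a good sample, put $\phi_t=\frac12\Pi_{V_1}\gamma(t)$, so that $e(\phi_t)=\frac12e(\gamma(t))$. If $\epsilon_0$ is small enough, the affine map $t\mapsto\Pi_P\phi_t$ has a zero $t_0$ with $|t_0|\le1/64$. Moreover, whenever $s=|t-t_0|\le1/64$,
\[
\|\phi_t\|\le1,\qquad\|\Pi_P\phi_t\|\le s,\qquad|\phi_t(y)|,\ |\phi_t(z)|\ge1/4.
\]
For the first triple, \eqref{first} gives $e(\phi_t)\ge q/64$ at these points. They make up a fraction $\gtrsim1$ of all measurements, so $q\lesssim\delta_2$. For the second triple, \eqref{second} gives
\[
\frac{r^2}{r+s}\le\frac{\rho^2}{\rho+s}\le64\big(e(\phi_t)+q\big).
\]
Square this inequality and average over the good samples and these grid points. Every point within $1/128$ of $t_0$ is within $1/L$ of such a grid point. Therefore
\[
\delta_2^2\gtrsim\delta_2^2+q^2\gtrsim r^4\int_{|t|\le1/128}\frac{dt}{(r+\eta+|t|)^2}\gtrsim r^4W^2.
\]
This proves (i). For (ii), let $\gamma_1,\dots,\gamma_d$ be independent isonormal processes on $V$, and let $t$ be uniform on $[-1,1]^{d-1}$. The same argument applies with expectations in place of averages and with $\eta=0$. \qed

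\end{document}
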